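# A Double Inertial Half-Space Algorithm for Bilevel Split Variational Inequalities over Dual Solution Sets, with a Sharp Separability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality with a hemicontinuous strongly monotone operator, posed over the dual (Minty) solution set of a split variational inequality in real Hilbert spaces. This set is assumed to be nonempty. We give a double inertial algorithm, with no line search and no operator constants, that converges strongly to the unique solution. If the feasible sets are separable, the lower-level operators need only be continuous: no monotonicity, uniform continuity, weak continuity or condition on their zeros is required. In arbitrary Hilbert spaces, it suffices that they are hemicontinuous and quasimonotone and that their feasible zeros are dual solutions. In this second case we also obtain rates for Hölder operators. Two impossibility theorems, for deterministic methods based on point evaluations, show that the result is sharp. Apart from a degenerate case, a method that converges for all Lipschitz quasimonotone lower-level operators exists if and only if the feasible sets are separable. If the primal solution set replaces the dual one, no method converges for all uniformly continuous quasimonotone operators, even on the real line. These results correct and extend a theorem of Ofem, Moshokoa, Kekana and Maharaj.

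2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* bilevel split variational inequality; Minty solution; quasimonotone operator; strong convergence; separability.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $K\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $B:H_1\to H_2$ is bounded and linear. For an operator $A$ and a closed convex set $C$, the *primal* and *dual* solution sets are

$$VI(C,A)=\{x\in C:\langle Ax,p-x\rangle\ge0\ \ \forall p\in C\},$$

$$D(C,A)=\{x\in C:\langle Ap,p-x\rangle\ge0\ \ \forall p\in C\}.$$

Given $T:H_1\to H_1$ and $S:H_2\to H_2$, put

$$\Gamma=\{u\in VI(K,T):Bu\in VI(Q,S)\},\qquad \Gamma^*=\{u\in D(K,T):Bu\in D(Q,S)\}.$$

Finding a point of $\Gamma$ is the *split variational inequality problem* of Censor *et al.* [5]. Its *bilevel* version (BSVIP), due to Anh *et al.* [2], uses a strongly monotone operator $M:H_1\to H_1$ to select one solution:

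$$\text{find } u^*\in\Gamma\ \text{ such that }\ \langle Mu^*,u-u^*\rangle\ge0\quad\forall u\in\Gamma. \tag{1.1}$$

The corresponding problem over the dual solution set is

$$\text{find } u^*\in\Gamma^*\ \text{ such that }\ \langle Mu^*,u-u^*\rangle\ge0\quad\forall u\in\Gamma^*. \tag{1.2}$$

The two problems coincide for continuous pseudomonotone $S$ and $T$. Strongly convergent methods for that case, with Lipschitz operators, appear in [2, 11, 20].

Quasimonotone operators present a further difficulty. Call $y\in C$ a *spurious zero* of $A$ if $Ay=0$ and $y\notin D(C,A)$. An extragradient step does not move from such a point. Liu and Yang [14] and Peng *et al.* [16] obtain weak convergence by restricting these zeros and imposing a weak continuity condition. Ye and He [22] dispense with monotonicity in finite dimensions, but their limit is only guaranteed to be a primal solution.

Ofem *et al.* [15, Theorem 3.1] recently stated a strong convergence theorem for the BSVIP with no restriction on the zeros. They assume that $\Gamma^*\neq\emptyset$, that $M$ is strongly monotone, that $S,T$ are quasimonotone, and that all three operators are uniformly continuous. Their statement refers to (1.1), while their proof places the limit in $\Gamma^*$. Neither reading holds in that generality; see Example 4.1 and Theorem 4.2. This leaves the following question.

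*When can a strongly convergent method solve the bilevel problem with no restriction on the zeros of the lower-level operators, and how much continuity does it need?*

Assuming that $\Gamma^*\ne\emptyset$ and that $M$ is hemicontinuous and strongly monotone, we prove the following.

- If $K$ and $Q$ are separable, a double inertial algorithm converges strongly to the solution of (1.2) for **all continuous** $S$ and $T$ (Theorem 3.1).
- In arbitrary Hilbert spaces, the algorithm solves both (1.1) and (1.2) if $S,T$ are hemicontinuous, quasimonotone and free of spurious zeros (Corollary 3.1). If they are also Hölder continuous, gap functions at both levels obey polynomial bounds (Theorem 3.2).
- If $B$ is not constant on $K\cap B^{-1}(Q)$, separability is **necessary** for any deterministic evaluation method to solve (1.2) for all Lipschitz quasimonotone operators (Theorem 4.1).
- No deterministic evaluation method solves (1.1) on the whole class considered in [15], even if (1.1) is assumed to be solvable (Theorem 4.2).

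Several ingredients have a history. The outer iteration is related to hybrid steepest descent [21] and to the outer approximation method of Gibali *et al.* [9], both of which assume that $M$ is Lipschitz. We normalize the upper-level step as in Fukushima [8], and switch between feasibility and optimality steps as in Polyak [17]. The two inertial steps and the form of the split step follow [15]. Separating an iterate from the dual solution set by an inner procedure is the idea of Konnov's combined relaxation methods [13], and normalized directions are standard in quasiconvex minimization [12].

The closest use of sampled dual constraints that we know is by Díaz Millán [6]. He computes the nearest solution of a maximal monotone problem with an oracle that can be realized by finite nets in finite dimensions. The recent rates for hierarchical problems in [3, 7] also require a monotone lower level.

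Section 2 lists the tools we use. Section 3 contains the algorithm and its analysis. Section 4 gives examples and the impossibility theorems, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection, and $t_+=\max\{t,0\}$. We use the standard inequalities

$$\langle x-P_Cx,p-P_Cx\rangle\le0,\qquad \|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2\qquad(x\in H,\ p\in C). \tag{2.1}$$

**Definition 2.1.** An operator $A:H\to H$ is

1. *hemicontinuous* if $t\mapsto\langle A(x+tv),w\rangle$ is continuous on $\mathbb R$ for all $x,v,w\in H$;
2. *$\alpha$-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$, and *monotone* if this holds with $\alpha=0$;
3. *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;
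4. *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

The set $D(C,A)$ is always closed and convex, and hence so is $\Gamma^*$. If $A$ is hemicontinuous, testing with $p=x+t(v-x)$, $v\in C$, and letting $t\downarrow0$ gives $D(C,A)\subset VI(C,A)$. A pseudomonotone operator has no spurious zeros. Every operator $x\mapsto\varphi(x)e$, with $e\in H$ fixed and $\varphi\ge0$, is quasimonotone.

**Lemma 2.1** ([4]). *If $M:H\to H$ is hemicontinuous and strongly monotone, then $VI(C,M)$ consists of exactly one point.*

**Lemma 2.2.** *Let $M:H\to H$ be monotone and $u^*\in H$. There are $\rho>0$ and $b\ge\|Mu^*\|$ such that*

$$\langle Mx,x-u^*\rangle\ge\rho\|Mx\|-b(\|x-u^*\|+\rho)\qquad\forall x\in H. \tag{2.2}$$

*Proof.* A monotone operator is locally bounded at interior points of its domain [18]. Choose $\rho,b$ with $\|Mv\|\le b$ whenever $\|v-u^*\|\le\rho$. If $Mx=0$, then (2.2) is clear. Otherwise take $v=u^*+\rho Mx/\|Mx\|$. Then

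$$\langle Mx,x-u^*\rangle-\rho\|Mx\|=\langle Mx,x-v\rangle\ge\langle Mv,x-v\rangle\ge-b(\|x-u^*\|+\rho).\qquad\square$$

## 3. Main Results

We first state the hypotheses and the method, and then prove convergence through a sequence of lemmas.

**Assumption 3.1.**

$(A_1)$ $M:H_1\to H_1$ is hemicontinuous and $\alpha$-strongly monotone.

$(A_2)$ $\Gamma^*\neq\emptyset$.

$(A_3)$ Each of the pairs $(C,A)=(K,T)$ and $(C,A)=(Q,S)$ satisfies one of the following conditions, not necessarily the same one.

- **(a)** $C$ is separable and $A$ is continuous on $C$. In this case we fix a dense sequence $\{p_i\}_{i\ge1}$ in $C$, whose terms we call *probes*.
- **(b)** $A$ is hemicontinuous and quasimonotone on the whole space, and has no spurious zero in $C$. In this case no probes are needed.

$(A_4)$ The numbers $\beta_n\in(0,1]$, $\tau_n>0$, $\epsilon_n\ge0$ and the positive integers $m_n$ satisfy

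$$\beta_n\to0,\quad\tau_n\to0,\quad\sum_n\min\{\beta_n,\tau_n^2\}=\infty,\quad\sum_n\epsilon_n<\infty,\quad m_n\to\infty.$$

By Lemma 2.1, problem (1.2) has a unique solution, which we denote by $u^*$.

**Procedure 3.1.** *The set $\operatorname{Cut}(C,A,x,m)$.*

1. Put $y_0=P_Cx$. For $j=0,\dots,m-1$, compute
$$y_{j+1}=P_C\Big(y_j-\frac{g_j}{m}\Big),\qquad g_j=\begin{cases}Ay_j/\|Ay_j\|,&Ay_j\ne0,\\0,&Ay_j=0.\end{cases}$$
2. Let $y$ be the first of $y_0,\dots,y_m$ at the greatest distance from $x$, and put
$$L_0=\{z:\|y-z\|^2\le\|x-z\|^2+1/m\}.$$
3. If probes are used, put $L_i=\{z:\langle Ap_i,z-p_i\rangle\le0\}$ for $1\le i\le m$.
4. Among the sets constructed, return the first at the greatest distance from $x$.

Each of these sets is a closed half-space or the whole space, so distances to it and projections onto it are explicit.

**Algorithm 3.1.** *A double inertial half-space algorithm.*

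**Initialization.** Take $u_0,u_1\in H_1$, and set $h_0=u_0$ and $n=1$.

**Step 1.** Choose $\phi_n\ge0$ with $\phi_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put $r_n=u_n+\phi_n(u_n-u_{n-1})$.

**Step 2.** Compute $Q_n=\operatorname{Cut}(Q,S,Br_n,m_n)$, $z_n=P_{Q_n}Br_n$ and

$$h_n=r_n+\delta_nB^*(z_n-Br_n),\qquad \delta_n=\frac{\|z_n-Br_n\|^2}{\|B^*(z_n-Br_n)\|^2},$$

with $\delta_n=0$ if $z_n=Br_n$.

**Step 3.** Choose $\psi_n\ge0$ with $\psi_n\|h_n-h_{n-1}\|\le\epsilon_n$, and put $w_n=h_n+\psi_n(h_n-h_{n-1})$.

**Step 4.** Compute $K_n=\operatorname{Cut}(K,T,w_n,m_n)$ and $d_n=P_{K_n}w_n$.

**Step 5.** Let $\Delta_n=(\|h_n-r_n\|^2+\|d_n-w_n\|^2)^{1/2}$ and

$$u_{n+1}=d_n-\mu_nMd_n,\qquad \mu_n=\begin{cases}\beta_n/\max\{1,\|Md_n\|\},&\Delta_n\le\tau_n,\\0,&\Delta_n>\tau_n.\end{cases}$$

Increase $n$ by one and go to Step 1.

We write $\mathcal I=\{n:\Delta_n\le\tau_n\}$ for the set of indices at which the upper-level step is taken.

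**Remark 3.1.**

1. The algorithm uses neither $\alpha$, nor $\|B\|$, nor a modulus of continuity. None of $M,S,T$ has to be bounded on bounded sets.
2. Iteration $n$ evaluates each of $S,T$ at most $2m_n$ times and projects $m_n+1$ times onto each of $K,Q$. This exceeds the cost of an iteration in [15], but $m_n$ may grow arbitrarily slowly. If the probes are generated as needed, only a fixed number of vectors is stored.
3. Any $\beta_n\in(0,1]$ with $\beta_n\to0$ and $\sum\beta_n=\infty$ is allowed, with $\tau_n=\sqrt{\beta_n}$. The inertial terms are optional, and we do not claim that they accelerate the method.

**Lemma 3.1.** *Suppose $D(C,A)\neq\emptyset$. Let $L=\operatorname{Cut}(C,A,x,m)$, $\theta=\operatorname{dist}(x,L)$ and $s=2\theta+m^{-1/2}$. Then:*

(i) *$D(C,A)\subset L$;*

(ii) *$\|y_j-x\|\le s$ for $0\le j\le m$;*

(iii) *for every $p\in C$ there is $j<m$ with $\langle g_j,y_j-p\rangle\le s\|x-p\|+\frac1{2m}$;*

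(iv) *if probes are used, then $\langle Ap_i,x-p_i\rangle\le\theta\|Ap_i\|$ for $1\le i\le m$.*

*Proof.* For $p\in C$, (2.1) gives $\|y_0-p\|\le\|x-p\|$ and

$$\|y_{j+1}-p\|^2\le\|y_j-p\|^2-\frac2m\langle g_j,y_j-p\rangle+\frac1{m^2}. \tag{3.1}$$

If $p\in D(C,A)$, the inner products in (3.1) are nonnegative, because $y_j\in C$. Hence $\|y_j-p\|^2\le\|x-p\|^2+1/m$ for all $j\le m$, and so $p\in L_0$. Also $p\in L_i$ for $i\ge1$, by the definition of $D(C,A)$. This proves (i).

Let $\ell=\|y-x\|$. The inequality defining $L_0$ is equivalent to

$$\ell^2\le2\langle y-x,z-x\rangle+1/m.$$

Take $z=P_{L_0}x$, for which $\|z-x\|\le\theta$. Then $\ell^2\le2\ell\theta+1/m$, so $\ell\le s$. The choice of $y$ gives (ii).

Summing (3.1) for an arbitrary $p\in C$ yields

$$\frac2m\sum_{j<m}\langle g_j,y_j-p\rangle\le\|x-p\|^2-\|y_m-p\|^2+\frac1m\le2\langle x-p,x-y_m\rangle+\frac1m.$$

Together with (ii), this gives (iii). Finally, (iv) follows from $\operatorname{dist}(x,L_i)\le\theta$. $\square$

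The next lemma allows the values of the operator to tend to zero. Perturbing the test point is a familiar device for quasimonotone operators [10, 14]. We combine it with the uniform boundedness principle.

**Lemma 3.2.** *Let $A:H\to H$ be hemicontinuous and quasimonotone. Suppose $v_k\rightharpoonup x$ and $Av_k\neq0$, and put $e_k=Av_k/\|Av_k\|$. If $p\in H$ satisfies $\limsup_k\langle e_k,v_k-p\rangle\le0$, then $\langle Ap,x-p\rangle\le0$.*

*Proof.* Suppose $\langle Ap,x-p\rangle>0$. The positive numbers $t_k=\langle e_k,v_k-p\rangle_++1/k$ tend to zero.

Fix $w\in H$. By hemicontinuity there is $\lambda>0$ such that both points $p^\pm=p\pm\lambda w$ satisfy $\langle Ap^\pm,x-p^\pm\rangle>0$. By weak convergence, $\langle Ap^\pm,v_k-p^\pm\rangle>0$ for all large $k$. Quasimonotonicity then gives $\langle e_k,v_k-p^\pm\rangle\ge0$. Therefore

$$\lambda|\langle e_k,w\rangle|\le\langle e_k,v_k-p\rangle\le t_k$$

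for all large $k$. Thus $\{\langle e_k/t_k,w\rangle\}$ is bounded for each $w\in H$, and the uniform boundedness principle shows that $\{e_k/t_k\}$ is bounded. This is impossible, since $\|e_k/t_k\|=1/t_k\to\infty$. $\square$

**Lemma 3.3.** *Let $(C,A)$ satisfy* (a) *or* (b), *with $D(C,A)\neq\emptyset$. If $x_k\rightharpoonup x$, $m_k\to\infty$ and*

$$\operatorname{dist}\big(x_k,\operatorname{Cut}(C,A,x_k,m_k)\big)\to0,$$

*then $x\in D(C,A)$.*

*Proof.* By Lemma 3.1(ii), $\|x_k-P_Cx_k\|\to0$. Since $C$ is weakly closed, $x\in C$.

Under (a), fix $i$ and let $k\to\infty$ in Lemma 3.1(iv). This gives $\langle Ap_i,x-p_i\rangle\le0$. Density and continuity extend the inequality to every $p\in C$.

Under (b), suppose $\langle Ap,x-p\rangle>0$ for some $p\in C$. In the $k$th call of the procedure, let $v_k$ and $e_k$ be the point $y_j$ and the direction $g_j$ supplied by Lemma 3.1(iii). Since $\{x_k\}$ is bounded, parts (ii) and (iii) give

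$$v_k\rightharpoonup x,\qquad\limsup_k\langle e_k,v_k-p\rangle\le0.$$

For large $k$ we have $\langle Ap,v_k-p\rangle>0$, so $v_k\in C\setminus D(C,A)$. As there are no spurious zeros, $Av_k\ne0$. Lemma 3.2 now gives $\langle Ap,x-p\rangle\le0$, a contradiction. $\square$

Assumption 3.1 is in force for the rest of this section.

**Lemma 3.4.** *Algorithm 3.1 is well defined, and*

$$\operatorname{dist}(Br_n,Q_n)\le\|B\|\Delta_n,\qquad \operatorname{dist}(w_n,K_n)=\|d_n-w_n\|\le\Delta_n,\qquad\|d_n-r_n\|\le2\Delta_n+\epsilon_n. \tag{3.2}$$

*Moreover, for every $u\in\Gamma^*$,*

$$\|d_n-u\|^2\le(\|u_n-u\|+2\epsilon_n)^2-\Delta_n^2, \tag{3.3}$$

$$\|u_{n+1}-u\|^2\le\|d_n-u\|^2-2\mu_n\langle Md_n,d_n-u\rangle+\beta_n^2\qquad(n\in\mathcal I). \tag{3.4}$$

*Proof.* Let $u\in\Gamma^*$. By Lemma 3.1(i), $Bu\in Q_n$. With $a=Br_n-z_n$, (2.1) gives

$$\langle B^*a,r_n-u\rangle=\|a\|^2+\langle a,z_n-Bu\rangle\ge\|a\|^2.$$

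Hence $a\ne0$ implies $B^*a\neq0$, so $\delta_n$ is well defined. In that case $\|h_n-r_n\|=\|a\|^2/\|B^*a\|$. Thus $\|a\|\le\|B\|\|h_n-r_n\|$ in all cases. This gives the first inequality of (3.2), and the other two follow from Steps 3–5.

Since $\|h_n-r_n\|^2=\delta_n\|a\|^2$, we have

$$\|h_n-u\|^2=\|r_n-u\|^2-2\delta_n\langle B^*a,r_n-u\rangle+\|h_n-r_n\|^2\le\|r_n-u\|^2-\|h_n-r_n\|^2.$$

Also $u\in K_n$ by Lemma 3.1(i). Therefore

$$\|d_n-u\|^2\le(\|h_n-u\|+\epsilon_n)^2-\|d_n-w_n\|^2\le(\|r_n-u\|+\epsilon_n)^2-\Delta_n^2.$$

As $\|r_n-u_n\|\le\epsilon_n$, this proves (3.3). To obtain (3.4), expand the square and use $\mu_n\|Md_n\|\le\beta_n$. $\square$

Fix $\rho,b$ as in Lemma 2.2 for the solution $u^*$, and define

$$F(x)=\frac{\langle Mx,x-u^*\rangle}{\max\{1,\|Mx\|\}}.$$

For $n\in\mathcal I$, inequality (3.4) gives

$$\|u_{n+1}-u^*\|^2\le\|d_n-u^*\|^2-2\beta_nF(d_n)+\beta_n^2. \tag{3.5}$$

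**Lemma 3.5.** *The sequences $\{u_n\}$, $\{r_n\}$, $\{h_n\}$, $\{w_n\}$ and $\{d_n\}$ are bounded.*

*Proof.* Let $t=\|x-u^*\|$. Strong monotonicity gives $\langle Mx,x-u^*\rangle\ge\alpha t^2-bt$. Adding (2.2), we obtain

$$2\langle Mx,x-u^*\rangle\ge\rho\|Mx\|+\alpha t^2-2bt-b\rho.$$

Choose $R_0$ so that $\alpha t^2-2bt-b\rho\ge\rho$ for $t\ge R_0$. Then $F(x)\ge\rho/2$ whenever $\|x-u^*\|\ge R_0$.

Let $n$ be so large that $\beta_n\le\rho$. If $n\notin\mathcal I$, then $u_{n+1}=d_n$. If $n\in\mathcal I$ and $\|d_n-u^*\|\ge R_0$, then $\|u_{n+1}-u^*\|\le\|d_n-u^*\|$ by (3.5). In the remaining case, $\|u_{n+1}-u^*\|\le R_0+1$. By (3.3), all three cases give

$$\|u_{n+1}-u^*\|\le\max\{\|u_n-u^*\|,R_0+1\}+2\epsilon_n.$$

Since $\sum\epsilon_n<\infty$, the sequence $\{u_n\}$ is bounded. By the proof of Lemma 3.4, the points $r_n,h_n,w_n,d_n$ lie within $\|u_n-u^*\|+2\epsilon_n$ of $u^*$. $\square$

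**Lemma 3.6.** *For every $\sigma>0$ there are $c\in(0,1]$ and $n_1$ such that $F(d_n)\ge c$ whenever $n\in\mathcal I$, $n\ge n_1$ and $\|d_n-u^*\|\ge\sigma$.*

*Proof.* Otherwise there are indices $n_k\in\mathcal I$, increasing to infinity, with

$$\|d_{n_k}-u^*\|\ge\sigma,\qquad\limsup_kF(d_{n_k})\le0.$$

Passing to a subsequence, assume $d_{n_k}\rightharpoonup\bar u$. Since $\Delta_{n_k}\le\tau_{n_k}\to0$, (3.2) gives $w_{n_k}\rightharpoonup\bar u$ and $Br_{n_k}\rightharpoonup B\bar u$. By (3.2) again, Lemma 3.3 applies to both sequences. Hence $\bar u\in\Gamma^*$.

If $\|Md_{n_k}\|\to\infty$ along a subsequence, then (2.2) gives $\liminf F(d_{n_k})\ge\rho$ along it, which is impossible. So $\max\{1,\|Md_{n_k}\|\}\le\Lambda$ for some constant $\Lambda$. Strong monotonicity and (1.2) give

$$\liminf_k\langle Md_{n_k},d_{n_k}-u^*\rangle\ge\alpha\sigma^2+\langle Mu^*,\bar u-u^*\rangle\ge\alpha\sigma^2.$$

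Thus $\liminf_kF(d_{n_k})\ge\alpha\sigma^2/\Lambda>0$, again a contradiction. $\square$

**Theorem 3.1.** *Under Assumption 3.1, every sequence $\{u_n\}$ generated by Algorithm 3.1 converges strongly to the unique solution $u^*$ of* (1.2).

*Proof.* Put $a_n=\|u_n-u^*\|^2$ and $\kappa_n=\min\{\beta_n,\tau_n^2\}$. By (3.3) and Lemma 3.5, there is a constant $c_1$ with

$$\|d_n-u^*\|^2\le a_n+c_1\epsilon_n-\Delta_n^2. \tag{3.6}$$

Fix $\sigma>0$ and take $c,n_1$ from Lemma 3.6. Increase $n_1$ so that $\beta_n\le\min\{c,\sigma\}$ for $n\ge n_1$ and $c_1\sum_{n\ge n_1}\epsilon_n\le\sigma^2$. Each $n\ge n_1$ falls into one of two cases.

*Case 1: $\|d_n-u^*\|<\sigma$.* Since $\|u_{n+1}-d_n\|\le\beta_n\le\sigma$, we have $a_{n+1}\le4\sigma^2$.

*Case 2: $\|d_n-u^*\|\ge\sigma$.* Then

$$a_{n+1}\le a_n+c_1\epsilon_n-c\kappa_n. \tag{3.7}$$

For $n\in\mathcal I$, this follows from (3.5) and (3.6), because $-2\beta_nF(d_n)+\beta_n^2\le-c\beta_n$. For $n\notin\mathcal I$, it follows from (3.6), because $u_{n+1}=d_n$ and $\Delta_n^2>\tau_n^2\ge c\kappa_n$.

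Since $\sum\kappa_n=\infty$ and $a_n\ge0$, inequality (3.7) cannot hold for every $n\ge n_1$. So Case 1 occurs at some $n_2\ge n_1$. Given $n>n_2$, let $k$ be the last index before $n$ at which Case 1 occurs. Applying (3.7) at the indices strictly between $k$ and $n$, we get

$$a_n\le a_{k+1}+c_1\sum_{j>k}\epsilon_j\le5\sigma^2.$$

As $\sigma$ is arbitrary, $a_n\to0$. $\square$

**Corollary 3.1.** *Assume $(A_1)$, $(A_2)$ and $(A_4)$.*

(i) *If $H_1,H_2$ are separable and $S,T$ are continuous, then Algorithm 3.1 with dense probes converges strongly to the solution of* (1.2).

(ii) *If both pairs satisfy* (b), *then $\Gamma=\Gamma^*$, and Algorithm 3.1 converges strongly to the solution of* (1.1) *in arbitrary Hilbert spaces. This applies when each of $S,T$ is hemicontinuous and is either pseudomonotone, or quasimonotone with no zero in its feasible set.*

*Proof.* Only the equality in (ii) remains to be shown. Let $x\in VI(C,A)$. If $Ax=0$, then $x\in D(C,A)$ by (b). If $Ax\neq0$, apply Lemma 3.2 with $v_k=x$ to each $p\in C$. Thus $VI(C,A)\subset D(C,A)$, and the reverse inclusion holds by hemicontinuity. $\square$

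We next measure progress at the two levels. For $R>0$, with $\sup\emptyset=-\infty$, put

$$G_R(u)=\max\Big\{\operatorname{dist}(u,K),\ \operatorname{dist}(Bu,Q),\ \sup_{p\in K,\,\|p\|\le R}\langle Tp,u-p\rangle,\ \sup_{q\in Q,\,\|q\|\le R}\langle Sq,Bu-q\rangle\Big\},$$

$$U_R(u)=\sup_{v\in\Gamma^*,\,\|v\|\le R}\langle Mv,u-v\rangle.$$

Both functions are convex. Since $D(\Gamma^*,M)=VI(\Gamma^*,M)$, a point $u$ equals $u^*$ exactly when $G_R(u)=0$ and $U_R(u)\le0$ for all $R$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $S,T$ be $\nu$-Hölder continuous on bounded sets, where $0<\nu\le1$. Fix $R>\|u^*\|$ and $\gamma\in(0,\frac12)$, and take*

$$\beta_n=\tau_n=n^{-\gamma},\qquad m_n\ge n^{2\gamma},\qquad\epsilon_n\le n^{-2}.$$

*For a pair $(C,A)$ that does not satisfy* (b), *assume also that every $p\in C$ with $\|p\|\le R$ lies within $\beta_n$ of one of the first $m_n$ probes. Then $\mathcal I_N=\mathcal I\cap[N,2N)$ is nonempty for all large $N$, and the averages*

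$$\bar u_N=\frac{\sum_{n\in\mathcal I_N}\mu_nd_n}{\sum_{n\in\mathcal I_N}\mu_n}$$

*satisfy $G_R(\bar u_N)=O(N^{-\gamma\nu})$ and $U_R(\bar u_N)_+=O(N^{-\gamma})$.*

*Proof.* Sums without a stated range are over $\mathcal I_N$.

*Upper level.* Let $v\in\Gamma^*$ with $\|v\|\le R$. Combine (3.3) and (3.4), use $u_{n+1}=d_n$ and $\Delta_n>\beta_n$ for $n\notin\mathcal I$, and sum over $N\le n<2N$. By Lemma 3.5, there is $c_2$, independent of $N$ and $v$, such that

$$2\sum\mu_n\langle Md_n,d_n-v\rangle\le c_2-\sum_{n=N}^{2N-1}\beta_n^2+2\sum\beta_n^2.$$

The subtracted sum is at least $N(2N)^{-2\gamma}$, which tends to infinity. So for all large $N$, uniformly in $v$,

$$\sum\mu_n\langle Md_n,d_n-v\rangle<\sum\beta_n^2\le\beta_N\sum\beta_n. \tag{3.8}$$

The strict inequality shows that $\mathcal I_N\neq\emptyset$.

By (2.2) and Lemma 3.5, there is $c_3>0$ with $\langle Md_n,d_n-u^*\rangle\ge\rho\max\{1,\|Md_n\|\}-c_3$. Multiply by $\mu_n$, sum, and use (3.8) with $v=u^*$. This gives

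$$(\rho-\beta_N)\sum\beta_n\le c_3\sum\mu_n.$$

Once $\beta_N\le\rho/2$, monotonicity of $M$ and (3.8) yield

$$\langle Mv,\bar u_N-v\rangle\le\frac{\sum\mu_n\langle Md_n,d_n-v\rangle}{\sum\mu_n}\le\frac{2c_3}{\rho}\beta_N.$$

*Lower level.* Let $n\in\mathcal I$, and let $(C,A,x)$ be $(K,T,w_n)$ or $(Q,S,Br_n)$. By (3.2), the numbers $\theta$ and $s$ of Lemma 3.1 are $O(\beta_n)$. In particular, $\operatorname{dist}(x,C)=O(\beta_n)$. We claim that

$$\langle Ap,x-p\rangle\le c_4\beta_n^\nu\qquad(p\in C,\ \|p\|\le R), \tag{3.9}$$

with $c_4$ independent of $n$ and $p$.

Suppose (b) holds. Lemma 3.1 gives $j$ with $\|y_j-x\|\le s$ and $\langle g_j,y_j-p\rangle<t$, where $t=c_5\beta_n$ and $c_5>0$ is independent of $n$ and $p$. If $Ay_j=0$, then $y_j\in D(C,A)$, so $\langle Ap,y_j-p\rangle\le0$. Otherwise $p'=p+tg_j$ satisfies $\langle Ay_j,p'-y_j\rangle>0$, and quasimonotonicity gives $\langle Ap',y_j-p'\rangle\le0$. Hence

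$$\langle Ap,y_j-p\rangle\le\|Ap-Ap'\|\,\|y_j-p'\|+t\|Ap\|=O(\beta_n^\nu).$$

In both cases, replacing $y_j$ by $x$ adds at most $s\|Ap\|$. This proves (3.9).

If (b) fails, choose $i\le m_n$ with $\|p-p_i\|\le\beta_n$. Then (3.9) follows from Lemma 3.1(iv) and the identity

$$\langle Ap,x-p\rangle=\langle Ap_i,x-p_i\rangle+\langle Ap_i,p_i-p\rangle+\langle Ap-Ap_i,x-p\rangle.$$

By (3.2), $\|d_n-w_n\|$ and $\|Bd_n-Br_n\|$ are $O(\beta_n)$. Thus $G_R(d_n)=O(\beta_n^\nu)$ for $n\in\mathcal I$, and convexity of $G_R$ completes the proof. $\square$

**Remark 3.2.** If both pairs satisfy (b), take $m_n=\lceil n^{2\gamma}\rceil$ in Theorem 3.2. Both gaps are then at most $\varepsilon$ after $O(\varepsilon^{-(2+1/\gamma)/\nu})$ evaluations, in any Hilbert space. The exponent tends to $4/\nu$ as $\gamma\uparrow\frac12$; we do not claim that it is optimal. With arbitrary zeros, the condition on the probes can be met in finite dimensions by taking $m_n$ large enough, at a cost that is in general exponential in the dimension.

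## 4. Examples and Sharpness

The examples in this section are exact; we report no numerical experiments.

**Example 4.1.** Let $H_1=H_2=Q=\mathbb R$, $K=[-1,1]$, $B=\mathrm{Id}$, $S=0$, $Tx=|x|$ and $Mx=x$. These data satisfy the hypotheses of [15], and $\Gamma^*=\{-1\}$. Start Algorithm 3.1 of [15] at $u_0=u_1=0$. All three operators vanish at $0$, so every iterate equals $0\notin\Gamma^*$. This also contradicts [15, Lemma 3.5], whose proof uses an unjustified positive lower bound on the norms of the operator values. By Corollary 3.1(i), our algorithm converges to $-1$ from every starting pair.

**Example 4.2.** Let $H_1=H_2=Q=\ell_2$ with standard basis $\{e_k\}$. Let $K$ be the closed unit ball, $B=\mathrm{Id}$, $S=0$, and

$$Mx=x+\sum_{k\ge1}k\big(x_k-\tfrac12\big)_+e_k,\qquad Tx=\Big(\sum_{k\ge2}k\big(|x_k|-\tfrac12\big)_+\Big)e_1.$$

Near any point only finitely many terms are nonzero, so both operators are continuous. The operator $M$ is $1$-strongly monotone and $T$ is quasimonotone. Both are unbounded on $K$, so neither is uniformly continuous.

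Since $\inf\{\langle p,e_1\rangle:p\in K,\ Tp\ne0\}=-\sqrt3/2$, we have

$$\Gamma^*=\{x\in K:x_1\le-\sqrt3/2\}.$$

Every point of the ball $\|x\|\le\frac12$ is a spurious zero. The point $u^*=-\frac{\sqrt3}2e_1$ satisfies $Mu^*=u^*$ and solves (1.2). By Corollary 3.1(i), the algorithm converges strongly to it.

In the remaining results, a *method* is any deterministic rule that knows $K,Q,B,M$ and learns about $S,T$ only by evaluating them. It produces a sequence of outputs and makes finitely many evaluations before each one. Evaluation points and outputs may depend arbitrarily on earlier answers. With their parameter rules fixed, both Algorithm 3.1 and the algorithm of [15] are methods.

The next proof hides a bump away from the evaluation points. This device is classical in global optimization [19], and a finite-dimensional version for Minty problems appears in [1].

**Theorem 4.1.** *Let $M$ satisfy $(A_1)$, and suppose $B(K\cap B^{-1}(Q))$ contains at least two points. The following are equivalent.*

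(i) *$K$ and $Q$ are separable.*

(ii) *Some method converges strongly to the solution of* (1.2) *for all continuous $S,T$ with $\Gamma^*\neq\emptyset$.*

(iii) *Some method converges weakly to the solution of* (1.2) *for all Lipschitz quasimonotone $S,T$ with $\Gamma^*\ne\emptyset$.*

*Proof.* Theorem 3.1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Assume (iii), and run the method with $S=0$ and $T=0$. Then $\Gamma^*=K\cap B^{-1}(Q)$, and the outputs converge weakly to a point $a$ of this set. Choose $a'\in K\cap B^{-1}(Q)$ with $Ba'\neq Ba$. Let $X$ be the countable set of points at which $T$ is evaluated, and let $E$ be the line through $a$ and $a'$. We claim that

$$K\subset E\cup\overline X. \tag{4.1}$$

Suppose $p\in K\setminus(E\cup\overline X)$. The vectors $a-p$ and $a'-p$ are linearly independent, so there is $e\in H_1$ with

$$\langle e,a-p\rangle=1,\qquad\langle e,a'-p\rangle=-1.$$

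Choose $0<\delta\le1/\|e\|$ so that the open ball of radius $\delta$ about $p$ misses $X$, and put

$$\widetilde Tx=(\delta-\|x-p\|)_+\,e.$$

This operator is Lipschitz and quasimonotone, and it vanishes on $X$. Wherever $\widetilde Tx\ne0$, we have $\langle e,x-a'\rangle=1+\langle e,x-p\rangle\ge0$. Hence $a'\in D(K,\widetilde T)$. On the other hand, $\langle\widetilde Tp,p-a\rangle=-\delta<0$, so $a\notin D(K,\widetilde T)$.

For the operators $\widetilde T$ and $S=0$, the set $\Gamma^*$ therefore contains $a'$ but not $a$. The method receives the same answers as before, so its outputs still converge weakly to $a$. This contradicts (iii) and proves (4.1). Hence $K$ is separable.

To show that $Q$ is separable, keep $T=0$ and modify $S$ in the same way, with $Ba,Ba'$ in place of $a,a'$. $\square$

**Remark 4.1.** If $K$ is not contained in a line, then $K\setminus E$ is dense in $K$, and (4.1) gives $K\subset\overline X$. So any method as in (iii) must sample densely when $S$ and $T$ vanish. Dense sampling, which condition (a) supplies through the probes, is therefore forced by the problem.

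Finally, we show that (1.2) cannot be replaced by (1.1) in Theorem 3.1, whatever the method.

**Theorem 4.2.** *Let $H_1=H_2=Q=H$, $B=\mathrm{Id}$ and $S=0$. Let $K$ be the closed unit ball, $e$ a unit vector and $Mx=x-2e$. Consider either of the following classes:*

(i) *$H=\mathbb R$, and $T$ is uniformly continuous and quasimonotone;*

(ii) *$H=\ell_2$, and $T$ is Lipschitz and quasimonotone.*

*No method converges, even weakly, to the solution of* (1.1) *for all $T$ in the class for which $\Gamma^*\neq\emptyset$ and* (1.1) *has a unique solution.*

*Proof.* We use operators $T=\varphi e$ with $\varphi\ge0$. For these,

$$-e\in\Gamma^*,\qquad\Gamma=\{-e\}\cup\{x\in K:\varphi(x)=0\}.$$

By strong monotonicity, (1.1) has at most one solution. If $\varphi>0$ everywhere, the solution is $-e$. If $\varphi$ has exactly one zero $p$, and $\|p\|\le\frac12$, the solution is $p$, because

$$\langle Mp,-e-p\rangle=2+\langle p,e\rangle-\|p\|^2>0.$$

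Suppose a convergent method exists. We construct positive functions $\varphi_0,\varphi_1,\dots$ with each $\varphi_ke$ in the class. Given $\varphi_k$, the outputs for $\varphi_ke$ converge weakly to $-e$. Choose $n_k$, larger than all indices chosen before, with $\langle u_{n_k},e\rangle\le-\frac34$. Let $X_k$ be the finite set of points at which $T$ was evaluated before that output. We shall define $\varphi_{k+1}$ to agree with $\varphi_k$ on $X_k$. The two runs then coincide up to output $n_k$, and so $X_k\subset X_{k+1}$.

*Class* (i). Start with $\varphi_0=1$ and $J_0=[-\frac12,\frac12]$. Choose a nondegenerate closed interval $J_{k+1}\subset(\operatorname{int}J_k)\setminus X_k$ of at most half the length of $J_k$. Take a continuous $\chi_k:\mathbb R\to[0,1]$ that equals $1$ on $J_{k+1}$ and vanishes on $X_k$ and outside $J_k$. Put

$$\varphi_{k+1}=\varphi_k-2^{-k-1}\chi_k.$$

Then $\varphi_k\ge2^{-k}$, and the functions $\varphi_k$ converge uniformly to some $\varphi\ge0$. All these functions are continuous and equal $1$ outside $J_0$, so they are uniformly continuous. The only zero of $\varphi$ is the point $p$ of $\bigcap_kJ_k$.

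*Class* (ii). Let $t_k=2^{-k-2}$ and $q_0=0$, and put

$$\zeta_k(x)=\big(t_k^2+\|x-q_k\|^2\big)^{1/2},\qquad\varphi_k=\min_{j\le k}\zeta_j.$$

Choose a unit vector $f_k$ orthogonal to $x-q_k$ for every $x\in X_k$, and set

$$q_{k+1}=q_k+(t_k^2-t_{k+1}^2)^{1/2}f_k.$$

Then $\zeta_{k+1}=\zeta_k$ on $X_k$, so $\varphi_{k+1}=\varphi_k$ there. The points $q_k$ converge to some $p$ with $\|p\|\le\sum_kt_k=\frac12$. The functions $\varphi_k$ and their limit $\varphi=\inf_j\zeta_j$ are $1$-Lipschitz, and $p$ is the only zero of $\varphi$.

In both classes, $\varphi=\varphi_k$ on $X_k$ for every $k$. The run for $\varphi e$ therefore satisfies $\langle u_{n_k},e\rangle\le-\frac34$ for all $k$. The solution $p$ of this instance has $\langle p,e\rangle\ge-\frac12$, so the outputs do not converge weakly to it. This contradiction proves the theorem. $\square$

## 5. Conclusion

We have given a strongly convergent algorithm for the bilevel split problem over a nonempty dual solution set, with a hemicontinuous strongly monotone upper level. On separable feasible sets it needs only continuity of the lower-level operators. In arbitrary Hilbert spaces it covers hemicontinuous quasimonotone operators without spurious zeros, and in that case it also solves the primal problem.

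When the zeros are unrestricted, the result needs separability and the dual solution set. Theorems 4.1 and 4.2 show that no deterministic evaluation method can dispense with either in general. The best possible exponent in Remark 3.2 is not determined here.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition, arXiv:2504.03432 (2025).

[2] P.K. Anh, T.V. Anh, L.D. Muu, On Bilevel Split Pseudomonotone Variational Inequality Problems with Applications, Acta Math. Vietnam. 42 (2017), 413–429.

[3] R.I. Boţ, E. Chenchene, D.A. Hulett, Regularized Extragradient Method for Structured Bilevel Optimization in Continuous and Discrete Time, arXiv:2608.29181 (2026).

[4] F.E. Browder, Nonlinear Monotone Operators and Convex Sets in Banach Spaces, Bull. Amer. Math. Soc. 71 (1965), 780–785.

[5] Y. Censor, A. Gibali, S. Reich, Algorithms for the Split Variational Inequality Problem, Numer. Algorithms 59 (2012), 301–323.

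[6] R. Díaz Millán, A Projection-Free Algorithm for Variational Inequalities in Hilbert Spaces with Strong Convergence, arXiv:2606.17640 (2026).

[7] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, Extragradient Methods with Complexity Guarantees for Hierarchical Variational Inequalities, arXiv:2512.20791 (2025).

[8] M. Fukushima, A Relaxed Projection Method for Variational Inequalities, Math. Program. 35 (1986), 58–70.

[9] A. Gibali, S. Reich, R. Zalas, Outer Approximation Methods for Solving Variational Inequalities in Hilbert Space, Optimization 66 (2017), 417–437.

[10] N. Hadjisavvas, S. Schaible, Quasimonotone Variational Inequalities in Banach Spaces, J. Optim. Theory Appl. 90 (1996), 95–111.

[11] P.V. Huy, L.H.M. Van, N.D. Hien, T.V. Anh, Modified Tseng's Extragradient Methods with Self-Adaptive Step Size for Solving Bilevel Split Variational Inequality Problems, Optimization 71 (2022), 1721–1748.

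[12] K.C. Kiwiel, Convergence and Efficiency of Subgradient Methods for Quasiconvex Minimization, Math. Program. 90 (2001), 1–25.

[13] I.V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, 2001.

[14] H. Liu, J. Yang, Weak Convergence of Iterative Methods for Solving Quasimonotone Variational Inequalities, Comput. Optim. Appl. 77 (2020), 491–508.

[15] A.E. Ofem, S.P. Moshokoa, M.C. Kekana, A. Maharaj, A Mixed Extragradient Algorithm with Double Acceleration for Non-Lipschitz Bilevel Split Variational Inequality Problems, Int. J. Anal. Appl. 24 (2026), 162.

[16] J.-W. Peng, J.-J. Luo, A. Adamu, A Two-Step Inertial Method with a New Step-Size Rule for Variational Inequalities in Hilbert Spaces, arXiv:2601.10370 (2026).

[17] B.T. Polyak, A General Method of Solving Extremum Problems, Soviet Math. Dokl. 8 (1967), 593–597.

[18] R.T. Rockafellar, Local Boundedness of Nonlinear, Monotone Operators, Michigan Math. J. 16 (1969), 397–407.

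[19] A. Törn, A. Žilinskas, Global Optimization, Lecture Notes in Computer Science 350, Springer, 1989.

[20] L.H.M. Van, D.L. Thuy, T.V. Anh, Modified Subgradient Extragradient Methods for Solving Bilevel Split Variational Inequality Problems in Hilbert Spaces, Acta Math. Vietnam. 48 (2023), 459–478.

[21] I. Yamada, The Hybrid Steepest Descent Method for the Variational Inequality Problem over the Intersection of Fixed Point Sets of Nonexpansive Mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473–504.

[22] M. Ye, Y. He, A Double Projection Method for Solving Variational Inequalities without Monotonicity, Comput. Optim. Appl. 60 (2015), 141–150.
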